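# A Dimension Threshold for the Convergence of a QP-Free Algorithm for Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QP-free algorithm of Han, Jian, and Zhang for minimizing the maximum of $m$ smooth functions of $n$ variables is studied. Its line search has an Armijo constant $\alpha$ and a backtracking factor $\beta$. For $m,n\ge2$, its three standard assumptions (a linear independence condition, bounded iterates, and bounded, uniformly positive definite matrices) are shown to guarantee a stationary accumulation point if and only if $\alpha\min\{m,n\}\le\beta$. The published convergence theorem, which has no such restriction, is therefore false. For $m=n>1/\alpha$, a strongly convex problem is given on which the algorithm with identity matrices converges to a nonoptimal point from almost every starting point. With the published parameters, six variables suffice. A change in two parameter rules makes every accumulation point stationary under the same three assumptions, in all dimensions.

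## 1. Introduction

Let $f_j:\mathbb R^n\to\mathbb R$, $j\in I=\{1,\dots,m\}$, be continuously differentiable. This paper concerns the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{j\in I}f_j(x).\tag{1}$$

Write $g_j=\nabla f_j$ and $I(x)=\{j: f_j(x)=F(x)\}$. A point $x$ is *stationary* if $\sum_j\omega_jg_j(x)=0$ for some $\omega\ge0$ supported on $I(x)$ with $\sum_j\omega_j=1$.

Han, Jian, and Zhang [1] proposed a method for (1), Algorithm A, that solves two linear systems and performs one Armijo search per iteration. In smooth optimization, the parameters of such a search affect efficiency but not convergence. We ask the following question: *for given line search parameters, how large a problem can Algorithm A solve?*

### 1.1. Related Work

Theorem 11 of [1] asserts that, under assumptions (A1)–(A3) below, Algorithm A has a stationary accumulation point for all $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. Case B of its proof applies the bound $F(x^k)-f_j(x^k)>\varepsilon_k$ to every $j\notin I(x^k)$. That bound holds only outside the working set, so the nearly active functions are left untreated. These functions cause the threshold found here. Other globally convergent methods with two linear systems per iteration have since been given, for example in [2].

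Line search methods designed for smooth functions are known to fail at kinks. The closest work is that of Asl and Overton [3], on the gradient method applied to $a|x_1|+\sum_{i\ge2}x_i$, which has two pieces and is unbounded below. They prove convergence to a nonoptimal point when the Armijo constant exceeds a bound depending on $a$ and $n$. They also prove success, for a particular line search, under a separate sufficient condition. Related failures are known for scaled memoryless BFGS [4] and, along specially constructed runs, for full BFGS on coercive convex functions [5].

Algorithm A, by contrast, is designed for (1) and uses all nearly active gradients. For it we obtain a necessary and sufficient condition over the whole nonlinear class (A1)–(A3). We also obtain failure from almost every starting point on a single strongly convex problem.

### 1.2. Origin of the Threshold

The following informal picture guides the proofs. Suppose that $p$ functions are nearly active and that the direction lowers only the largest one. A step that lowers this function by $s$ must lower $F$ by at least $\alpha s$. Since the previous trial step was rejected, it lowers $F$ by at most about $\alpha s/\beta$. The sum of the $p$ gaps $F-f_j$ therefore changes by an amount between

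$$(1-p\alpha/\beta)s\quad\text{and}\quad(1-p\alpha)s.$$

If $p\alpha<\beta$, the gaps widen and the iterates escape. If $p\alpha>1$, the gaps are used up and the steps are summable.

The sum of gaps is the quantity used in the familiar solution of the jumping fleas problem (International Mathematical Olympiad 2000, Problem 3). For two pieces, similar bookkeeping appears in [3, Theorem 2].

### 1.3. Properties Established in This Paper

(i) Under (A1)–(A3), if $\alpha\min\{m,n\}\le\beta$, then Algorithm A stops at a stationary point or has a stationary accumulation point (Theorem 6).

(ii) After a change in two parameter rules, every accumulation point is stationary under (A1)–(A3), for all $m$ and $n$ (Corollary 7).

(iii) If $m,n\ge2$ and $\alpha\min\{m,n\}>\beta$, then the conclusion of (i) fails for a convex coercive problem, with a suitable starting point and suitable matrices (Theorem 9).

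(iv) If $m=n>1/\alpha$, then there is a strongly convex problem on which Algorithm A with identity matrices fails from almost every starting point (Theorem 12).

(v) Suppose that (A1) holds, that the $f_j$ are convex with locally Lipschitz gradients, and that the minimizer $x^*$ is unique with $1/\alpha<|I(x^*)|\le n$. Then, for any preassigned matrices satisfying (A3), the failing starting points have positive measure in every neighborhood of $x^*$ (Theorem 13).

Throughout, $\|\cdot\|$ is the Euclidean norm, $E$ the identity matrix, $\mathbf e_j$ the $j$th coordinate vector, $\mathbf 1$ the all-ones vector, and $e$ Euler's number. Arithmetic is exact. A point $x$ is a *tie* if $|I(x)|\ge2$. We write

$$F'(x;d)=\max_{j\in I(x)}g_j(x)^Td,\qquad \Phi_P(x)=\sum_{j\in P}\bigl(F(x)-f_j(x)\bigr)\ge0\quad(P\subseteq I).$$

## 2. Description of Algorithm

The assumptions of [1] are as follows.

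**(A1)** For every $x$ and every $l\in I(x)$, the vectors $g_j(x)$, $j\in I(x)\setminus\{l\}$, are linearly independent.

**(A2)** The iterates $x^k$ are bounded.

**(A3)** The symmetric matrices $H_k$ satisfy $aE\preceq H_k\preceq bE$ for constants $a,b>0$.

Fix $x$, an index $l\in I(x)$, and a set $J\subseteq I\setminus\{l\}$ such that $G=(g_j(x),j\in J)$ has full column rank. Let $N$ be $G$ with its columns normalized. For $\zeta\ge0$, put

$$\rho=\frac{\det(N^TN)}{e|J|\,\|g_l\|+1},\qquad \eta_j=\zeta\|g_j\|,\qquad \delta_j=f_l-f_j,\qquad A=(g_j-\eta_jg_l,\ j\in J),$$

where an empty determinant is $1$. The two linear systems are

$$H\hat d+A\hat\lambda=-g_l,\qquad A^T\hat d=0,\tag{2}$$

$$Hd+A\lambda=-g_l,\qquad A^Td=v,\tag{3}$$

where $v_j=\hat\lambda_j$ if $\hat\lambda_j<0$ and $v_j=\hat\lambda_j\delta_j$ otherwise. We set

$$\theta=-g_l^Td,\qquad \psi=\|\hat d\|+\|v\|,\qquad \hat\lambda_l=1-\sum_{j\in J}\eta_j\hat\lambda_j,\qquad \lambda_l=1-\sum_{j\in J}\eta_j\lambda_j.$$

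Then

$$H\hat d=-\sum_{j\in J\cup\{l\}}\hat\lambda_jg_j,\qquad Hd=-\sum_{j\in J\cup\{l\}}\lambda_jg_j.\tag{4}$$

An index $k$ on any of these quantities refers to iteration $k$.

**Algorithm A** [1]. Choose $\alpha\in(0,1/2)$, $\beta\in(0,1)$, $\varepsilon_{-1}>0$, $x^0$, and $H_0$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Let $j_k=\min I(x^k)$. Let $\varepsilon_k$ be the first $\varepsilon\in\{\varepsilon_{k-1},\varepsilon_{k-1}/2,\dots\}$ for which the set $J=\{j\ne j_k:F(x^k)-f_j(x^k)\le\varepsilon\}$ is empty or satisfies $\det(G^TG)\ge\varepsilon$. Call this set $J_k$, and put $I_k=J_k\cup\{j_k\}$.

*Step 2.* With $l=j_k$ and $J=J_k$, set $\zeta_0=\rho_0$ and $\zeta_k=\min\{\rho_k,\psi_{k-1},\zeta_{k-1}\}$ for $k\ge1$.

*Step 3.* Solve (2) and (3). Stop if $d^k=0$.

*Step 4.* Let $t_k$ be the first $t\in\{1,\beta,\beta^2,\dots\}$ with

$$F(x^k+td^k)\le F(x^k)+\alpha tF'(x^k;d^k).\tag{5}$$

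*Step 5.* Set $x^{k+1}=x^k+t_kd^k$ and choose $H_{k+1}$.

The stopping test in [1] also requires $\lambda^k_{j_k}\ge0$. Lemma 2 shows that this is automatic. Most of the next two lemmas is contained in [1], which takes Lemma 1(i) from Du [6]. We include proofs because we need constants that are uniform over runs.

**Lemma 1.** *Suppose that (A1) holds, and let $X\subset\mathbb R^n$ be compact.*

*(i) If $0\le\zeta\le\rho$, then $A$ has full column rank.*

*(ii) There is $\underline\varepsilon\in(0,1]$, independent of the run, such that $\varepsilon_k\ge\underline\varepsilon$ whenever $x^0,\dots,x^k\in X$.*

*Proof.* (i) Let $J\neq\emptyset$, and let $\sigma\le1$ be the least singular value of $N$. The trace of $N^TN$ is $|J|$, so the arithmetic–geometric mean inequality gives $\det(N^TN)\le e\sigma^2$. Hence $\|\zeta g_l\mathbf 1^T\|<\sigma^2\le\sigma$, and $N-\zeta g_l\mathbf 1^T$ has full column rank. Rescaling its columns gives $A$.

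(ii) There is $\varepsilon'>0$ such that every $\varepsilon\le\varepsilon'$ passes the test of Step 1 at every point of $X$. Otherwise, along a subsequence with $\varepsilon\to0$ and fixed $l,J$, we would obtain a limit $y$ with $J\cup\{l\}\subseteq I(y)$ and $\det(G^TG)=0$, contrary to (A1). Take $\underline\varepsilon=\min\{1,\varepsilon_{-1},\varepsilon'/2\}$. □

Call $(x,l,J,\zeta,H)$ a *state* if $x\in X$, $l\in I(x)$, $J\subseteq I\setminus\{l\}$, and

$$\delta_j\ge\underline\varepsilon\ \ (j\notin J\cup\{l\}),\qquad \det(G^TG)\ge\underline\varepsilon,\qquad 0\le\zeta\le\rho,\qquad aE\preceq H\preceq bE.$$

Under (A3), every iteration of a run that has stayed in $X$ is a state. The states form a compact set, on which all the quantities above are continuous and hence bounded. Moreover, $\rho$ and $\|g_j\|$, $j\in J$, are bounded away from zero.

**Lemma 2.** *Suppose that (A1) holds. Every state has the following properties.*

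*(i) $g_j^Td=-\eta_j\theta+v_j$ for $j\in J$, and*

$$\theta=\hat d^TH\hat d+\sum_{j\in J,\ \hat\lambda_j<0}\hat\lambda_j^2+\sum_{j\in J,\ \hat\lambda_j\ge0}\hat\lambda_j^2\delta_j.\tag{6}$$

*(ii) If $\hat d=0$, then $\hat\lambda_l>0$.*

*(iii) Each of the conditions $\theta=0$, $\psi=0$, and $d=0$ is equivalent to the stationarity of $x$. In that case the multiplier $\omega$ is positive on $I(x)$, and*

$$\hat\lambda_j=\lambda_j=\frac{\omega_j}{\omega_l+\sum_{i\in J}\eta_i\omega_i},\qquad j\in J\cup\{l\}.\tag{7}$$

*Proof.* (i) The first identity is $A^Td=v$. From (2) and (3), $\theta=\hat d^THd+\hat\lambda^Tv$ and $\hat d^THd=-g_l^T\hat d=\hat d^TH\hat d$. This gives (6).

(ii) Suppose that $\hat\lambda_l\le0$. Then $(\hat\lambda_j)_{j\in J}\ne0$. With $s=-\hat\lambda_l/(1-\hat\lambda_l)\in[0,1)$, equation (4) gives $\sum_{j\in J}\hat\lambda_j(g_j-s\eta_jg_l)=0$. This contradicts Lemma 1(i) with $s\zeta$ in place of $\zeta$.

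(iii) By (6), $\theta=0$ implies $\psi=0$. This implies $d=0$, which implies $\theta=0$. If $\psi=0$, then $\hat\lambda_j\ge0$ and $\hat\lambda_j\delta_j=0$ on $J$, so $x$ is stationary by (4) and (ii). Conversely, at a stationary point, (A1) forces $\omega_j>0$ on $I(x)\subseteq J\cup\{l\}$. Then $\hat d=d=0$ and (7) solve both systems. □

It follows that $\zeta_k>0$, and that $\theta_k>0$ as long as the algorithm does not stop. Since $v_j^k\le0$ for $j\in I(x^k)\setminus\{j_k\}$,

$$-\theta_k\le F'(x^k;d^k)\le-\min\{1,\eta_j^k\ (j\in J_k)\}\,\theta_k.\tag{8}$$

Thus Step 4 terminates. The left inequality in (8) is an equality when $x^k$ is not a tie.

## 3. Global Convergence

In this section (A1)–(A3) are assumed. In Lemmas 3–5 the run is infinite, and we allow slightly more freedom than Algorithm A does. Any $\zeta_k\in(0,\rho_k]$ may be used, and $\alpha$ in (5) may be replaced by any $\alpha_k\le\alpha$ with $\inf_k\alpha_k>0$. The first lemma is a standard capture argument.

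**Lemma 3.** *Suppose that $F(x^k)-F(x^{k+1})\ge\sigma t_k\theta_k$ for all $k$ and some $\sigma>0$. If $\bar x$ is a nonstationary accumulation point, then $x^k\to\bar x$, $\sum_kt_k<\infty$, and $\liminf_k\theta_k>0$.*

*Proof.* By Lemma 2(iii) and compactness, $\theta$ is bounded away from zero on the states with $\|x-\bar x\|\le r$, for some $r>0$. For iterates in this ball,

$$\|x^{k+1}-x^k\|\le Ct_k\le C'\bigl(F(x^k)-F(x^{k+1})\bigr).$$

Since $F(x^k)\downarrow F(\bar x)$, some $k_0$ satisfies $\|x^{k_0}-\bar x\|+C'(F(x^{k_0})-F(\bar x))<r$. By induction, all later iterates remain in the ball. Summing the displayed inequality proves the claims. □

By (A1), at most $n+1$ functions are active at any point. The next lemma explains why the threshold involves $n$ and not $n+1$.

**Lemma 4.** *Suppose that $x^k\to\bar x$, and let $P=I(\bar x)$. There is a set $Q\subseteq P$ with $|Q|=\min\{|P|,n\}$ such that*

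$$-\sum_{j\in Q}g_j(x^k)^Td^k\ge\theta_k-o(1).\tag{9}$$

*Proof.* For large $k$ we have $j_k\in P\subseteq I_k$. For $j\in P\setminus\{j_k\}$ we have $\delta_j^k\to0$, and hence $v_j^k\le o(1)$. By Lemma 2(i), (9) holds for any $Q\subseteq P$ along the iterations with $j_k\in Q$. If $|P|\le n$, take $Q=P$.

Now let $|P|=n+1$. Choose a nontrivial relation $\sum_{j\in P}w_jg_j(\bar x)=0$, scaled so that $w_i=1=\max_j|w_j|$ for some $i$. Put $Q=P\setminus\{i\}$. The gradients indexed by $Q$ form a basis near $\bar x$, so

$$g_i(x^k)+\sum_{j\in Q}w_j^kg_j(x^k)=0,\qquad w_j^k\to w_j\in[-1,1].$$

Only the iterations with $j_k=i$ remain to be treated. There $J_k=Q$ and $A$ is square, so $\hat d^k=0$. By (4) and Lemma 2(ii),

$$\hat\lambda_j^k=\hat\lambda_i^kw_j^k,\qquad 0<1/\hat\lambda_i^k=1+\sum_{j\in Q}\eta_j^kw_j^k=O(1).$$

Let $S_k=\sum_{j\in Q}\max\{-\hat\lambda_j^k,0\}$. Dividing (6) by $\hat\lambda^k_i$ gives $\theta_k/\hat\lambda_i^k\le S_k+o(1)$. Therefore

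$$-\sum_{j\in Q}g_j(x^k)^Td^k=\theta_k\sum_{j\in Q}\eta_j^k+S_k-o(1)\ge\theta_k\Bigl(1+\sum_{j\in Q}\eta_j^k(1+w_j^k)\Bigr)-o(1).$$

Since $1+w_j\ge0$, (9) follows. □

**Lemma 5.** *Suppose that $\inf_k\zeta_k>0$ and that $\bar x$ is a nonstationary accumulation point. Then $x^k\to\bar x$, and $\alpha_k\min\{|I(\bar x)|,n\}>\beta$ for infinitely many $k$.*

*Proof.* The numbers $\eta_j^k$, $j\in J_k$, are bounded away from zero. By (5) and (8), Lemma 3 applies. Thus $x^k\to\bar x$, $t_k\to0$, and $\liminf\theta_k>0$.

Let $P=I(\bar x)$ and $z^k=x^k+(t_k/\beta)d^k$. For large $k$ the trial point $z^k$ was rejected, so (8) gives

$$F(z^k)>F(x^k)-(\alpha_k/\beta)t_k\theta_k.$$

The segments $[x^k,z^k]$ shrink to $\bar x$, so eventually $F=\max_{j\in P}f_j$ on them. By Lemma 2(i) and the continuity of the gradients, there is $\kappa>0$ such that $g_j(y)^Td^k\le-\kappa\theta_k$ for all large $k$, all $j\in P$, and all $y\in[x^k,z^k]$. Hence $F(z^k)\le F(x^{k+1})-\kappa't_k\theta_k$, where $\kappa'=\kappa(1/\beta-1)>0$. Combining the two estimates,

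$$F(x^k)-F(x^{k+1})<(\alpha_k/\beta-\kappa')t_k\theta_k.\tag{10}$$

Take $Q$ from Lemma 4. By (9) and the mean value theorem,

$$\sum_{j\in Q}\bigl(f_j(x^k)-f_j(x^{k+1})\bigr)\ge(1-o(1))t_k\theta_k.$$

Together with (10), this yields

$$\Phi_Q(x^{k+1})-\Phi_Q(x^k)\ge\bigl(1-|Q|\alpha_k/\beta+|Q|\kappa'-o(1)\bigr)t_k\theta_k.$$

If $|Q|\alpha_k\le\beta$ for all large $k$, then the nonnegative sequence $\Phi_Q(x^k)$ is eventually strictly increasing. This is impossible, because it tends to $\Phi_Q(\bar x)=0$. □

**Theorem 6.** *Under (A1)–(A3), Algorithm A stops at a stationary point, or has a stationary accumulation point, or converges to a nonstationary point $\bar x$ with*

$$\alpha\min\{|I(\bar x)|,n\}>\beta.$$

*In particular, the last case cannot occur if $\alpha\min\{m,n\}\le\beta$.*

*Proof.* Finite termination is covered by Lemma 2(iii). Otherwise, let $\zeta_*$ be the limit of the nonincreasing sequence $\zeta_k$.

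*Case A.* Let $\zeta_*=0$. Since $\inf\rho_k>0$, Step 2 gives $\liminf\psi_k=0$. Some limit state then has $\psi=0$, and its point is stationary.

*Case B.* Let $\zeta_*>0$. If some accumulation point is nonstationary, Lemma 5 gives the last alternative. □

**Corollary 7.** *Modify Algorithm A by using*

$$\zeta_k=\rho_k,\qquad \alpha_k=\min\{\alpha,\beta/|I_k|\}$$

*in Steps 2 and 4. Under (A1)–(A3), for all $m$ and $n$, either the modified algorithm stops at a stationary point or all its accumulation points are stationary.*

*Proof.* We have $\inf\zeta_k>0$. By Lemma 5, a nonstationary accumulation point $\bar x$ would be the limit of the run. Then $I(\bar x)\subseteq I_k$, and so $\alpha_k|I(\bar x)|\le\beta$, for all large $k$. This contradicts the same lemma. □

## 4. Nonconvergence Results

We now return to the unmodified Algorithm A.

### 4.1. Sharpness of the Threshold

**Lemma 8.** *If $c>0$, $p\le n$, and $\varphi\in C^1(\mathbb R)$, then the functions $cx_j+\varphi(\|x\|^2)$, $1\le j\le p$, satisfy (A1).*

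*Proof.* We have $g_j=c\mathbf e_j+\tau x$, where $\tau=2\varphi'(\|x\|^2)$. Suppose that $l\in I(x)$ and $\sum_{j\in I(x)\setminus\{l\}}w_jg_j=0$. Coordinate $l$ gives $\tau x_l\sum_jw_j=0$. Since $x_j=x_l$ for $j\in I(x)$, coordinate $j$ then gives $cw_j=0$. □

**Theorem 9.** *Let $m,n\ge2$ and $\alpha\min\{m,n\}>\beta$. There are convex coercive $C^1$ functions $f_1,\dots,f_m$ on $\mathbb R^n$, a starting point, and matrices $H_k$ such that (A1)–(A3) hold and Algorithm A converges to a nonstationary point.*

*Proof.* Let $p=\min\{m,n\}$. First take $f_j=cx_j$ for $j\le p$ and $f_j=f_1-\varepsilon_{-1}-1$ for $j>p$. The latter functions never enter a working set. Put

$$\rho=\frac1{e(p-1)c+1},\qquad \eta=c\rho,\qquad \tilde\alpha=\frac{\alpha-\eta}{1-\eta}.$$

Choose $c\in(0,1)$ so small that $p\tilde\alpha>\beta$. Since $\tilde\alpha<1$, there is $q\in(0,1)$ with

$$\beta<\tilde\alpha(1+q+\dots+q^{p-1})\le1.\tag{11}$$

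Let $\sigma=\min\{1-\eta,\varepsilon_{-1},c^{2p}/2\}$ and $s_k=\sigma q^k(1-q^p)/(1-\eta)\le1$. Write $s_k=h_k\beta^{r_k}$, with $h_k\in[1,1/\beta)$ and an integer $r_k\ge0$. Define

$$W=(1-\eta)E+\eta\mathbf 1\mathbf 1^T,\qquad H_k=(c/h_k)W^{-1},\qquad x^0=\sigma(1,q,\dots,q^{p-1},0,\dots,0)^T.$$

Then (A3) holds. We show by induction that $\zeta_k=\rho$ and that, for some $\tau_k$, the first $p$ coordinates of $x^k$ are a permutation of

$$\tau_k+\sigma q^k,\quad\tau_k+\sigma q^{k+1},\quad\dots,\quad\tau_k+\sigma q^{k+p-1}.\tag{12}$$

Every determinant in Step 1 is at least $c^{2p}$, so $\varepsilon_k\ge\sigma$. Thus (12) gives $I_k=\{1,\dots,p\}$ and $\rho_k=\rho$. With $\zeta_k=\rho$, substitution shows that $\hat d^k=-h_kW\mathbf e_{j_k}$, with zero multipliers on $J_k$, solves (2). Hence $v^k=0$, $d^k=\hat d^k$, and $\psi_k\ge1\ge\rho$.

A trial step $t$ lowers coordinate $j_k$ by $s=th_k$ and every other coordinate by $\eta s$. So (5) is equivalent to

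$$(\alpha-\eta)s\le\sigma q^k(1-q).$$

By (11), this holds for $s=s_k$ and fails for $s\ge s_k/\beta$. Hence $t_k=\beta^{r_k}$, and (12) holds at $k+1$ with $\tau_{k+1}=\tau_k-\eta s_k$. Step 2 then gives $\zeta_{k+1}=\rho$, which completes the induction.

Since $\sum s_k<\infty$, the iterates converge. The limit is nonstationary, because no convex combination of the vectors $c\mathbf e_j$ vanishes.

Finally, choose $R$ larger than the supremum of the norms of all iterates and trial points, and add $\max\{0,\|x\|^2-R^2\}^2$ to every $f_j$. The run and the gradients at its limit are unchanged. The functions are now convex and coercive, and (A1) holds by Lemma 8. □

### 4.2. Failure from Almost Every Starting Point

The starting point and the matrices in Theorem 9 are tuned. No tuning is needed once $m=n>1/\alpha$. We use a rescaling of Nesterov's test function [7, Section 3.2.1],

$$f_j(x)=cx_j+\tfrac12c^3\|x\|^2,\qquad j=1,\dots,n,\qquad c>0.\tag{13}$$

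Its only stationary point is the minimizer $x^*=-\mathbf 1/(nc^2)$, with multiplier $\omega=\mathbf 1/n$.

**Lemma 10.** *Suppose that the functions in (1) are convex, that $x^k$ is not a tie, and that $j_k\in P\subseteq I_k$. Then*

$$\Phi_P(x^{k+1})\le\Phi_P(x^k)-t_k\Bigl[\Bigl(\alpha|P|-1-\sum_{j\in P\setminus\{j_k\}}\eta_j^k\Bigr)\theta_k+\sum_{j\in P\setminus\{j_k\}}v_j^k\Bigr].\tag{14}$$

*Proof.* We have $F(x^{k+1})\le F(x^k)-\alpha t_k\theta_k$ and $f_j(x^{k+1})\ge f_j(x^k)+t_kg_j(x^k)^Td^k$. Subtract, sum over $P$, and apply Lemma 2(i). □

To use (14) we must exclude ties. This is not automatic, since a line search method can land on a kink from a set of positive measure; see the example in [8]. For piecewise linear functions, [3] uses an irrationality argument. Our iteration is nonlinear and depends on its history, so we use a valuation instead.

**Lemma 11.** *Consider (13) with $H_k=E$. Suppose that $1/c$ does not belong to the ring $\mathcal R=\mathbb Z[\beta,e,c]$, and that the coordinates of $x^0$ are algebraically independent over $\mathbb Q(\beta,e,c)$. Then no iterate is a tie, and $\mathbf 1^Tx^k\ne-c^{-2}$ for every $k$.*

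*Proof.* Let $\mathfrak p$ be a maximal ideal of $\mathcal R$ containing $c$. The ring $\mathcal S=\mathcal R[x_1^0,\dots,x_n^0]$ is a polynomial ring over $\mathcal R$, so $\mathfrak p\mathcal S$ is prime.

Chevalley's theorem [9, Theorem 10.2] states that, for a subring of a field and a prime ideal of that subring, some valuation ring of the field contains the subring and has a maximal ideal meeting it in the given prime. So there is a valuation ring $\mathcal O$ of $\mathbb R$, with maximal ideal $\mathfrak m$, such that

$$\mathcal S\subseteq\mathcal O,\qquad \mathfrak m\cap\mathcal S=\mathfrak p\mathcal S.$$

For elements of $\mathcal O$, write $\equiv$ for congruence modulo $\mathfrak m$, taken entrywise for vectors and matrices. Thus $c\equiv0$. Valuation rings are integrally closed. Hence $z^2\equiv1$ implies $z\in\mathcal O$ and $z\equiv\pm1$, and $z^2\equiv0$ implies $z\equiv0$.

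We prove by induction that

$$x^k\in x^0+\mathcal R^n+\mathfrak m^{\times n},\qquad \rho_k\equiv1,\qquad \psi_k\equiv0,\tag{15}$$

where $\mathfrak m^{\times n}$ denotes the vectors with entries in $\mathfrak m$. Assume the first assertion at $k$, and all three at earlier indices. Put $l=j_k$ and

$$b_j=g_j(x^k)/c=\mathbf e_j+c^2x^k.$$

Then $\|b_j\|\equiv\pm1$, and $b_i^Tb_j\in c^2\mathcal O$ for $i\ne j$. Hence $N^TN\equiv E$ and $\rho_k\equiv1$. By Step 2, $\zeta_k\equiv0$ or $\zeta_k\equiv1$.

The matrix $B=A/c$ has columns $b_j-c\zeta_k\|b_j\|b_l\equiv\mathbf e_j$. So $B^TB\equiv E$, and $B^TB$ is invertible over $\mathcal O$. By (2), the multipliers on $J_k$ are $-(B^TB)^{-1}B^Tb_l$. The $j$th entry of $-B^Tb_l/c$ is

$$\zeta_k\|b_j\|\,\|b_l\|^2-b_j^Tb_l/c,$$

which lies in $\mathcal O$ and is congruent to an integer. The same is therefore true of $\hat\lambda_j^k/c$. Since $\delta_j^k=c(x^k_l-x^k_j)\equiv0$, it is also true of $v_j^k/c$. It follows that $\hat d^k\equiv0$, $v^k\equiv0$, and $\psi_k\equiv0$. Moreover,

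$$d^k=\hat d^k+B(B^TB)^{-1}(v^k/c)$$

is congruent to an integer vector. (If $J_k=\emptyset$, simply $d^k=\hat d^k=-cb_l\equiv0$.) As $t_k\in\mathcal R$, the induction is complete.

A tie $x_i^k=x_j^k$ would give $x_i^0-x_j^0+r\in\mathfrak m\cap\mathcal S=\mathfrak p\mathcal S$ for some $r\in\mathcal R$. This is impossible, because this polynomial has a coefficient equal to $1$. Finally, $\mathbf 1^Tx^k\in\mathcal O$, whereas $c^{-2}\notin\mathcal O$. □

**Theorem 12.** *Let $n>1/\alpha$, $0<c^3<\alpha/2$, and $1/c\notin\mathbb Z[\beta,e,c]$. The last condition excludes only countably many $c$. For problem (13) with $H_k=E$ and any $\varepsilon_{-1}>0$, assumptions (A1)–(A3) hold, and Algorithm A converges to a nonstationary point from Lebesgue almost every $x^0\in\mathbb R^n$.*

*In particular, for the values $\alpha=0.2$ and $\beta=0.6$ used in [1], this holds for*

$$F(x)=0.4\max_{1\le j\le n}x_j+0.032\|x\|^2,\qquad n\ge6.$$

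*Proof.* The condition on $1/c$ holds whenever $c$ is transcendental over $\mathbb Q(\beta,e)$. It also holds for $\beta=3/5$ and $c=2/5$, because $e$ is transcendental and so $5/2\notin\mathbb Z[1/5][e]$.

Assumption (A1) follows from Lemma 8, and (A2) from descent and coercivity. Almost every $x^0$ satisfies the hypothesis of Lemma 11, since the exceptions lie on countably many algebraic hypersurfaces. Fix such an $x^0$.

The run has no ties. It is infinite, because $x^*$ is a tie. Lemma 3 applies with $\sigma=\alpha$, so the run converges either to a nonstationary point or to $x^*$. Suppose that $x^k\to x^*$.

Then $I_k=I$ for large $k$. Lemma 2(iii) and compactness give $\psi_k\to0$, and hence $\zeta_k\to0$. By (7), $\hat\lambda_j^k\to1$ and $\lambda_j^k\to1$ for all $j\in I$.

Put $\Phi_k=\Phi_I(x^k)$ and $u_k=\mathbf 1^Tx^k+c^{-2}$. Then $u_k\ne0$ by Lemma 11, and $u_k\to0$. Since $\mathbf 1^Tg_j(x^k)=c^3u_k$ for every $j$, (4) gives

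$$u_{k+1}=(1-\kappa_kt_k)u_k\ \text{ with }\ \kappa_k\to nc^3,\qquad \|\hat d^k\|^2\ge\frac{(\mathbf 1^T\hat d^k)^2}{n}=(nc^6+o(1))u_k^2.\tag{16}$$

By (6) and the definition of $v$,

$$\theta_k=\|\hat d^k\|^2+(1+o(1))\Phi_k,\qquad \sum_{j\in J_k}v_j^k=(1+o(1))\Phi_k.$$

Choose $\gamma\in(2nc^3,n\alpha)$. Since $n\alpha>1$, inequality (14) gives a constant $\gamma'>0$ such that, for large $k$,

$$0\le\Phi_{k+1}\le(1-\gamma t_k)\Phi_k-\gamma't_ku_k^2.$$

In particular, $\gamma t_k<1$. For large $k$ we also have $0<2\kappa_k\le\gamma$, so (16) gives $u_{k+1}^2\ge(1-\gamma t_k)u_k^2$. Dividing,

$$0\le\frac{\Phi_{k+1}}{u_{k+1}^2}\le\frac{\Phi_k}{u_k^2}-\gamma't_k.$$

Therefore $\sum_kt_k<\infty$. Since eventually $0<\kappa_kt_k<1/2$, (16) shows that $u_k$ has a nonzero limit. This contradicts $u_k\to0$. □

### 4.3. General Convex Problems

Failure on a set of positive measure needs neither the symmetry of (13) nor an arithmetic condition.

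**Theorem 13.** *Suppose that (A1) holds and that the $f_j$ are convex with locally Lipschitz gradients. Suppose that $F$ has a unique minimizer $x^*$, with $1/\alpha<|I(x^*)|\le n$. Let $\{H_k\}$ satisfy (A3) and be independent of the starting point. Then every neighborhood of $x^*$ contains a nonempty open set $U$ such that Algorithm A converges to a nonstationary point from almost every $x^0\in U$.*

*Proof.* Put $P=I(x^*)$, $p=|P|$, and $\gamma=(\alpha p-1)/2$. Define states using the closed unit ball $X$ about $x^*$. By (A1), every linear relation among the $g_j(x^*)$, $j\in P$, is a multiple of $\omega$. These vectors are therefore affinely independent.

Choose a small closed ball $V\subset X$ about $x^*$, inside the given neighborhood, on which these gradients remain affinely independent and $I(x)\subseteq P$. By Lemma 2(iii) and compactness, we may also require the following of all states with $x\in V$:

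(a) $P\subseteq J\cup\{l\}$, and $\hat\lambda_j>0$, hence $v_j\ge0$, for $j\in P\setminus\{l\}$;

(b) $\psi\cdot\max_{y\in V}\sum_{j\in P}\|g_j(y)\|\le\gamma$;

(c) as a function of $\zeta$ alone, $\psi$ has Lipschitz constant at most $1/2$.

For (c), note that at $x=x^*$ the quantities $\hat d$, $\hat\lambda_j$ ($j\notin P$), and $\hat\lambda_j\delta_j$ ($j\in P$) vanish for all $\zeta\in[0,\rho]$. Their $\zeta$-derivatives are continuous in the state, and so are uniformly small near $x^*$.

Since $p\le n$, the implicit function theorem gives $\bar x\ne x^*$ in the interior of $V$ with $I(\bar x)=P$. Let $V'\subset V\setminus\{x^*\}$ be a closed ball about $\bar x$. On the states with $x\in V'$, we have $\theta\ge\underline\theta>0$. Choose $l\in P$ maximizing $\|g_l(\bar x)\|$, and for small $r>0$ put

$$U=\{x:\|x-\bar x\|<r,\ I(x)=\{l\}\}.$$

This set is open, and it is nonempty by affine independence.

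We first show that runs without ties are trapped. Let $x^0\in U$ and $j\in P\setminus\{l\}$. Since $\det(N^TN)\le1$ and $e(p-1)>p$, for small $r$ we have

$$\eta_j^0\le\frac{\|g_j(x^0)\|}{e(p-1)\|g_l(x^0)\|}\le\frac1p.$$

Convexity of $f_j$, (a), and (5) give $(\alpha-1/p)t_0\theta_0\le\delta_j^0=O(r)$. Thus $t_0$, $\|x^1-\bar x\|$, and $\Phi_P(x^1)$ are all $O(r)$.

Suppose that $x^0,\dots,x^{k-1}$ lie in $V'$ and are not ties. Since $\zeta_i\le\psi_{i-1}$ for $i\ge1$, properties (a), (b), and (14) give $\gamma\underline\theta\sum_{i=1}^{k-1}t_i\le\Phi_P(x^1)$. Hence

$$\sum_{i<k}t_i\le Cr,\tag{17}$$

with $C$ independent of $k$, $r$, and $x^0$. The directions are bounded, so $x^k\in V'$ when $r$ is small. By induction, a run without ties converges to a point of $V'$, which is nonstationary.

It remains to show that almost no run has a tie. Fix $k\ge1$ and a list $(j_i,J_i,t_i)_{i<k}$; there are countably many choices. Let $Z$ be the set of points of $U$ whose runs follow this list and have their first tie at iteration $k$.

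For fixed index data, $d$, $\rho$, and $\psi$ are locally Lipschitz near the compact set of states. So they have a common Lipschitz constant $L$ on it. Take two runs $\{x^i\}$ and $\{y^i\}$ starting in $Z$, and let $D=\max_{i\le k}\|x^i-y^i\|$. By Step 2, (c), and induction, their values of $\zeta_i$ differ by at most $2LD$ for $i<k$. Their directions therefore differ by at most $L(1+2L)D$. If $r$ is small, (17) gives

$$\|(x^i-y^i)-(x^0-y^0)\|\le CrL(1+2L)D\le D/4,\qquad i\le k.$$

Hence $D\le\frac43\|x^0-y^0\|$ and $\|x^k-y^k\|\ge\frac23\|x^0-y^0\|$. So $Z$ is a Lipschitz image of a set of ties in $V'$. These ties lie on finitely many $C^1$ hypersurfaces, and therefore $Z$ has measure zero. □

## 5. Concluding Remarks

For $m,n\ge2$, Theorems 6 and 9 show that the convergence statement of [1] is true exactly when $\alpha\min\{m,n\}\le\beta$. With the parameters $\alpha=0.2$ and $\beta=0.6$, the guarantee holds for $\min\{m,n\}\le3$ and is lost at $4$. From $6$ onward, failure can occur from almost every starting point. The five test problems in [1] all have $\min\{m,n\}\le4$, so they are too small for the failures of Theorems 12 and 13. Corollary 7 removes the size restriction without an additional linear system.

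Two questions are not settled here. The first is the exact threshold for $H_k\equiv E$, since Theorem 9 uses varying matrices and Theorem 12 does not cover the range $\beta<\alpha\min\{m,n\}\le1$. The second is whether, on a nonconvex problem, the unmodified algorithm can have both stationary and nonstationary accumulation points.
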